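\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{exmp}{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BX}{\mathcal{B}(X)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Pw}{\mathbb{P}_w}
\newcommand{\Pt}{\mathbb{P}_\theta}
\newcommand{\Et}{\mathbb{E}_\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Lambda-Policy Iteration without Monotonicity:\\
Convergence and Rate for Almost Every Cost in Lipschitz Models with Countably Many Periodic States}
\author{Claude}
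\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\lambda$-policy iteration with randomization is analyzed for contractive models that have infinitely many policies and need not be monotone. With finitely many policies, the algorithm is known to converge with probability one from any initial function, and its eventual contraction modulus is smaller than that of value iteration. We show that both properties can fail on an infinite state space, but that convergence at the finite-policy rate holds for almost every stage cost in a broad class of Lipschitz models. The class includes stochastic control problems and turn-based games on compact subsets of $\R^d$, either with finitely many controls and arbitrarily degenerate noise, or with continuous controls and input noise of Lipschitz density. We require that only countably many states can be revisited exactly; otherwise the rate can fail for an open set of costs. Under a quantitative form of this requirement and with exact policy evaluation, the error for almost every cost decays doubly exponentially, and a grid implementation with mesh $h$ reaches the order of its discretization error bound in $O(\log\log(1/h))$ expected iterations.
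\end{abstract}

\section{Introduction}

Value iteration (VI) and policy iteration (PI) are the two basic methods of dynamic programming (DP), and the $\lambda$-PI method of \citet{BI96} interpolates between them. Its appeal is speed. In a finite Markov decision process (MDP) with discount factor $\alpha$, an optimal policy is eventually identified, and from then on each iteration contracts the error by
\begin{equation}\label{eq:al}
\alpha_\lambda=\frac{\alpha(1-\lambda)}{1-\lambda\alpha}
\end{equation}
instead of $\alpha$. Its weakness is its reliance on monotonicity. In zero-sum games, for instance, improving both players at once can cycle \citep{vdW78,Con93}. Recent remedies use a long lookahead \citep{WS23} or a residual test \citep{BHP26}. A simpler one is $\lambda$-PI with randomization ($\lambda$-PIR), which takes a VI step with probability $p$. \citet[Section 2.5.3]{Ber18} proved that it converges with probability one in every contractive model with finitely many policies, monotone or not. \citet{LJM20} showed that the method is well defined for infinite policies, and proved convergence under monotonicity, a commutation assumption, and a condition on the initial function that is unnecessary for MDPs. The later analysis of \citet{BC24} also assumes monotonicity. The proof of \citet{LJM20} bounds the iterates by those of VI, so it makes no use of the randomization and gives only the rate $\alpha$. It leaves open whether the two reasons for using $\lambda$-PIR, convergence without monotonicity and a rate better than that of VI, survive with infinite policies.

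The obstacle is that an optimal policy may never be identified. Near a switching surface there are states at which two controls are arbitrarily close to a tie. The same obstacle limits the interpretation of PI as Newton's method. The rate estimates of \citet{PB79} require the transition operator of the greedy policy to vary continuously in operator norm, which fails when a switching surface moves. Superlinear convergence is known for finite state spaces and fixed discretizations \citep{SR04,BMZ09,GZLSL22}. In function spaces, the general results known to us rely on a smoothing property of the underlying equation \citep{HIK02,SS14}, and systems with degenerate noise need not have one.

In this paper we show that smoothing can be replaced by genericity of the stage cost. We consider Lipschitz contractive models on compact subsets of $\R^d$ (Assumptions~\ref{a:con} and \ref{a:reg}), which may be stochastic, nonlinear in the cost function, and nonmonotone. Our contributions are the following.
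\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] If the dynamics have only countably many periodic states, then for almost every cost, $\lambda$-PIR converges in norm with probability one, from every initial function and for every $p\in(0,1)$. Its asymptotic rate is at most $\alpha^p\alpha_\lambda^{1-p}$, as with finitely many policies (Theorem~\ref{t:main}).
\item[(2)] Under a quantitative condition on near returns, and with $\lambda=1$, convergence is doubly exponential for almost every cost. This covers ordinary PI for MDPs (Corollary~\ref{c:mdp}), and gives an $O(\log\log(1/h))$ iteration bound on grids (Theorem~\ref{t:grid}).
\item[(3)] Neither qualification in (1) can be deleted. For an exceptional cost, $\lambda$-PIR can fail to converge with probability one (Example~\ref{e:div}). With a continuum of periodic states, it can be as slow as VI for an open set of costs (Example~\ref{e:slow}).
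\end{itemize}
The rates are asymptotic, and the constants we obtain are poor. Noise-free systems with a continuum of controls, and state-dependent control constraints, are not covered.

The main step is to show that, for almost every cost, a trajectory is unlikely to meet more than a fixed number of near ties, uniformly in its initial state. Near ties are also the subject of the action-gap condition of \citet{Far11}, where their scarcity is assumed. Our dimension count is inspired by the theorem of \citet{BC08} on minimizing measures in generic families of Lagrangians. That theorem rests on convexity, which is lost without monotonicity. We adapt instead the deletion argument behind the isolation lemma of \citet{MVV87} to smooth perturbations of the cost.

Section~\ref{s:pre} describes the models and the algorithm. Section~\ref{s:tie} proves that near ties are sparse, and Section~\ref{s:conv} derives the convergence results and gives the two counterexamples. Section~\ref{s:adp} verifies the assumptions on the dynamics and treats approximate dynamic programming (ADP) on grids. Section~\ref{s:end} concludes.

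\section{Preliminaries}\label{s:pre}

We use the abstract DP notation of \citet{Ber18}. Throughout, $|\cdot|$ is the maximum norm of a vector and $\|\cdot\|$ is the supremum norm of a function.

\subsection{Contractive models}\label{s:mod}

The state space $X\subset\R^d$ and the control space $U\subset\R^{d'}$ are nonempty and compact. Policies are Borel maps $\mu:X\to U$, and $\BX$ is the space of bounded Borel functions on $X$. Let $\nu$ be a probability measure on a Borel space $W$, and let $f:X\times W\to X$ be Borel. We consider mappings
\begin{equation}\label{eq:H}
H(x,u,J)=g(x,u)+G\big(x,u,J(f(x,\cdot))\big),
\end{equation}
where $G(x,u,\varphi)\in\R$ is defined for bounded Borel $\varphi:W\to\R$ and $G(x,u,0)=0$. Thus $f$ lists the possible successors of a state, and $G$ combines their costs according to the control.

\begin{assum}[Uniform contraction]\label{a:con}
There is $\alpha\in(0,1)$ such that $|G(x,u,\varphi)-G(x,u,\varphi')|\le\alpha\|\varphi-\varphi'\|$ for all $x,u,\varphi,\varphi'$.
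\end{assum}

\begin{assum}[Regularity]\label{a:reg}
The cost $g$ is Lipschitz, and there is $L\ge2$ such that, for all values of the arguments:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] $|f(x,w)-f(x',w)|\le L|x-x'|$;
\item[(b)] $|G(x,u,\varphi)-G(x,u,\varphi')|\le L\int|\varphi-\varphi'|\,d\nu$;
\item[(c)] $|G(x,u,\varphi)-G(x',u',\varphi)|\le L(1+\|\varphi\|)(|x-x'|+|u-u'|)$;
\item[(d)] $u\mapsto G(x,u,\varphi)-G(x,u,\varphi')$ is Lipschitz with constant $L\|\varphi-\varphi'\|$.
\end{itemize}
\end{assum}

Monotonicity is not assumed. The following models satisfy both assumptions.
\begin{itemize}[topsep=2pt]
\item[(i)] \emph{Finite controls.} Let $U$ be finite and $x^+=F(x,u,v)$, where $F$ is uniformly Lipschitz in $x$ and the noise $v$ has any law, possibly a point mass. Take $w=(u',v)$ with $u'$ uniform on $U$ and independent of $v$. Set $f(x,w)=F(x,u',v)$ and $G(x,u,\varphi)=\alpha\,\mathbb{E}_v\varphi(u,v)$. If $v$ takes finitely many values, replacing $\mathbb{E}_v$ by $\max_v$ gives minimax control.
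\item[(ii)] \emph{Continuous controls with input noise.} Let $x^+=f(x,u+v)$, where $f$ is uniformly Lipschitz in $x$ and $v$ has a compactly supported Lipschitz density $\varrho$. Take $\nu$ uniform on a box containing all values of $u+v$, and $G(x,u,\varphi)=\alpha\int\varphi(w)\varrho(w-u)\,dw$. The dimension of the noise may be smaller than $d$.
\item[(iii)] \emph{Turn-based zero-sum games.} In (i) or (ii), let two players alternate, and let $J(x)$ be the cost of the player about to move. This replaces $G$ by $-G$. A policy then prescribes the moves of both players, and PI becomes self-play.
\end{itemize}

As usual, $(T_\mu J)(x)=H(x,\mu(x),J)$ and $(TJ)(x)=\min_uH(x,u,J)$. The map $x\mapsto J(f(x,\cdot))$ is Borel into $L^1(\nu)$, so $H$ is Borel in $x$ and continuous in $u$. By the measurable maximum theorem \citep[Theorem 18.19]{AB06}, $TJ$ is Borel and there is a \emph{greedy} policy $\mu$, that is, one with $T_\mu J=TJ$. The operators $T_\mu$ and $T$ are $\alpha$-contractions of $\BX$, with fixed points $J_\mu$ and $J^*$.

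The remaining assumptions concern only the dynamics. Let $\xi^x_0=x$ and $\xi^x_{n+1}=f(\xi^x_n,w_n)$, where the $w_n$ are independent with law $\nu$, and write $\Pw$ for their joint law. A state $x$ is \emph{periodic} if $\Pw(\xi^x_n=x)>0$ for some $n\ge1$.

\begin{assum}[Countable returns]\label{a:per}
The set of periodic states is countable.
\end{assum}

\begin{assum}[Quantitative returns]\label{a:qper}
There are $B\ge1$ and $\gamma\in(0,1]$ such that, for all $n\ge1$ and $\delta\in(0,1)$, the set
\[
R_{n,\delta}=\big\{x\in X:\ \Pw(|\xi^x_n-x|\le\delta)>B^n\delta^\gamma\big\}
\]
is a union of at most $B^n$ sets of diameter at most $B^n\delta^\gamma$.
\end{assum}

Letting $\delta\to0$ shows that Assumption~\ref{a:qper} implies Assumption~\ref{a:per}. Sufficient conditions for both are given in Section~\ref{s:dyn}.

\subsection{$\lambda$-PIR}

For $\lambda\in[0,1)$ let $T^{(\lambda)}_\mu J=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T^\ell_\mu J$. The series converges in norm and defines a contraction of modulus $\alpha_\lambda$ \citep{LJM20}. We also allow exact evaluation, $T^{(1)}_\mu J=J_\mu$, for which $\alpha_1=0$. Given $\lambda\in[0,1]$ and a probability $p$, the algorithm is
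\begin{equation}\label{eq:alg}
T_{\mu^k}J_k=TJ_k,\qquad J_{k+1}=T^{(\lambda_k)}_{\mu^k}J_k,\qquad
\lambda_k=\begin{cases}0&\text{with probability }p,\\ \lambda&\text{with probability }1-p,\end{cases}
\end{equation}
with independent draws and an arbitrary choice among greedy policies. We write $e_k=J_k-J^*$. Since $\|T_\mu J\|\le\|g\|+\alpha\|J\|$, the iterates are bounded:
\begin{equation}\label{eq:bdd}
\|J_k\|\le\max\{\|J_0\|,\ \|g\|/(1-\alpha)\}.
\end{equation}
With finitely many policies, every policy that is greedy near $J^*$ has $J^*$ as its fixed point, and a long run of VI steps eventually enters that neighborhood. This is the argument of \citet[Section 2.5.3]{Ber18}, and it gives the rate $\alpha^p\alpha_\lambda^{1-p}$. We keep its second half and replace the first.

\subsection{Almost every cost}

Fix a smooth $\psi:\R^{d+d'}\to[0,1]$ with $\psi(z)=1$ for $|z|\le1$ and $\psi(z)=0$ for $|z|\ge2$. For dyadic $\rho\in\{1,\frac12,\frac14,\dots\}$ and $\zeta\in\rho\mathbb{Z}^{d+d'}$, let $\psi_{\rho,\zeta}(z)=\psi((z-\zeta)/\rho)$. Given a Lipschitz cost $g_0$, a number $\sigma>0$, and an integer $s\ge2$, set
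\begin{equation}\label{eq:rand}
g=g_0+\sigma\sum_\rho\rho^s\sum_\zeta\theta_{\rho,\zeta}\,\psi_{\rho,\zeta},
\end{equation}
where the $\theta_{\rho,\zeta}$ are independent and uniform on $[-1,1]$, with joint law $\Pt$. The perturbation is of class $C^{s-1}$, with norm at most a deterministic multiple of $\sigma$.

A statement holds \emph{for almost every cost} if, for every $g_0$, $\sigma$, and $s$, it holds for $\Pt$-almost every $\theta$. This follows the idea of prevalence \citep{HSY92}. In particular, the statement can be made true by a perturbation that is arbitrarily small in any given $C^r$ norm.

The letter $C$ denotes constants that may change from line to line. They may depend on the model and on $g_0,\sigma,s,\psi$, but not on $\theta$.

\section{Sparsity of near ties}\label{s:tie}

We first introduce an operator that bounds the propagation of errors. We then estimate the probability of near ties at several given states, and make the estimate uniform over all initial states. Assumptions~\ref{a:con} and \ref{a:reg} are in force throughout this section and the next.

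Let $(Kh)(x)=\int h(f(x,w))\,\nu(dw)$. For nonnegative $h\in\BX$ define
\[
(\cN h)(x)=\inf_{a\ge0}\big\{\alpha a+L\,\big(K(h-a)^+\big)(x)\big\},\qquad \cR h=\sum_{t\ge0}\cN^th .
\]
Up to the factor $\alpha$, the first formula is that of \citet{RU00} for conditional value-at-risk.

\begin{lemma}\label{l:N}
The operator $\cN$ is monotone, positively homogeneous, and subadditive, also over norm-convergent series. It satisfies $\|\cN h\|\le\alpha\|h\|$ and $\cN h\le LKh$. Moreover,
\begin{equation}\label{eq:N}
|H(x,u,J)-H(x,u,J')|\le(\cN|J-J'|)(x).
\end{equation}
\end{lemma}

\begin{proof}
The infimum may be taken over rational $a$, so $\cN h$ is Borel. Monotonicity and homogeneity are immediate, and the two bounds follow by taking $a=\|h\|$ and $a=0$. Subadditivity follows from $(h+h'-a-a')^+\le(h-a)^++(h'-a')^+$, and the norm bound extends it to series.

For \eqref{eq:N}, let $J''$ be $J'$ plus the truncation of $J-J'$ to $[-a,a]$. Then $\|J''-J'\|\le a$ and $|J-J''|=(|J-J'|-a)^+$. Apply Assumption~\ref{a:con} to $J'',J'$ and Assumption~\ref{a:reg}(b) to $J,J''$.
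\end{proof}

Define the gap $\Delta(x,u)=H(x,u,J^*)-J^*(x)\ge0$. Fix $\beta\in(0,1)$ with $\alpha L^\beta<1$.

\begin{lemma}\label{l:hol}
There is $C_0\ge1$, independent of $\theta$, such that $J^*$ and all $\Delta(\cdot,u)$ are $\beta$-H\"older with constant $C_0$.
\end{lemma}

\begin{proof}
Suppose that $\|J\|\le\|g\|/(1-\alpha)$ and that $J$ has H\"older constant $a$. By Assumptions~\ref{a:con} and \ref{a:reg}(a),(c), $H(\cdot,u,J)$ has H\"older constant $C+\alpha L^\beta a$, with $C$ independent of $a$. For $a=C/(1-\alpha L^\beta)$, such functions $J$ therefore form a nonempty closed set invariant under $T$. This set contains $J^*$, and we take $C_0=\max\{1,2a\}$.
\end{proof}

The set of \emph{near ties} with tolerance $\eps\ge0$ and control separation $r>0$ is
\[
\Sigma(\eps,r)=\big\{x:\ \Delta(x,u)\le\eps\text{ and }\Delta(x,u')\le\eps\text{ for some }u,u'\text{ with }|u-u'|\ge r\big\}.
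\]
It grows with $\eps$ and shrinks with $r$. By Lemma~\ref{l:hol},
\begin{equation}\label{eq:move}
x\in\Sigma(\eps,r)\ \Longrightarrow\ x'\in\Sigma(\eps+C_0|x-x'|^\beta,\,r).
\end{equation}
The gap is jointly continuous in $(\theta,x,u)$, with the product topology for $\theta$, and $U$ is compact. Hence $x\in\Sigma(\eps,r)$ is a closed condition on $(\theta,x)$, and $\bigcap_{\eps>0}\Sigma(\eps,r)=\Sigma(0,r)$. By Fatou's lemma, the probability that $\xi^x$ satisfies closed conditions of this kind at given times is upper semicontinuous in $(\theta,x)$. In particular, the suprema over $x$ below are measurable in $\theta$.

Fix integers $m$ and $\kappa$ with
\begin{equation}\label{eq:mk}
m\beta\ge2(d+1),\qquad \kappa\beta\ge2(s+d').
\end{equation}
For a tuple $y=(y_1,\dots,y_\ell)\in X^\ell$ with $\ell\le m$, and a dyadic $\rho\le\frac12$, consider the union of shells
\[
Z_\rho(y)=\bigcup_i\{x\in X:\ 3\rho^\kappa<|x-y_i|\le3\rho\}.
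\]
We call $y$ \emph{$\rho$-isolated} if $|y_i-y_j|>6\rho$ for $i\ne j$, and
\begin{equation}\label{eq:iso}
\sum_{t\ge1}\big(\cN^t\one_{Z_\rho(y)}\big)(y_i)\le\tfrac14\qquad\text{for all }i.
\end{equation}
This property does not depend on the cost. It says that the shells have little influence on the points $y_i$. The inner balls may have a large influence, which the next proof removes by deleting controls there.

\begin{lemma}\label{l:iso}
If $y\in X^\ell$ is $\rho$-isolated, then for every $\eps\ge0$,
\[
\Pt\big(y_i\in\Sigma(\eps,3\rho)\text{ for all }i\big)\le\big(C(\eps+\rho^{\kappa\beta})\rho^{-s-d'}\big)^\ell .
\]
\end{lemma}

\begin{proof}
Choose $\hat y_i\in\rho\mathbb{Z}^d$ with $|\hat y_i-y_i|\le\rho$. On the event in question, there are $\hat u_i\in\rho\mathbb{Z}^{d'}$ such that each of the sets
\[
V_i=\{u\in U:|u-\hat u_i|\le\rho\},\qquad V_i'=\{u\in U:|u-\hat u_i|\ge2\rho\}
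\]
contains a control with $\Delta(y_i,u)\le\eps$. There are at most $(C\rho^{-d'})^\ell$ choices of $(\hat u_i)$ for which these sets are nonempty. Fix one, and let $E$ be the event that it has the stated property.

Put $\psi_i=\psi_{\rho,(\hat y_i,\hat u_i)}$ and condition on the coefficients of all other bumps. Then $g=g'+\sum_it_i\psi_i$, where $g'$ is fixed and the $t_i$ are independent and uniform on an interval of length $2\sigma\rho^s$. Write $H_t$ for the corresponding mapping \eqref{eq:H}. The bump $\psi_i$ vanishes unless $|x-y_i|<3\rho$, and these balls are disjoint. Also, $\psi_i=1$ on $\{y_i\}\times V_i$ and $\psi_i=0$ on $X\times V_i'$.

Consider the restricted model in which only controls in $V_i'$ are allowed at states with $|x-y_i|\le3\rho^\kappa$. Let $T_t^\circ$ be its Bellman operator, which is an $\alpha$-contraction, and let $J_t^\circ$ be its fixed point. Its stage cost depends on $t$ only at states in $Z=Z_\rho(y)$. By \eqref{eq:N},
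\[
|J^\circ_t-J^\circ_{t'}|\le|t-t'|\,\one_Z+\cN|J^\circ_t-J^\circ_{t'}|.
\]
Iterating gives $|J^\circ_t-J^\circ_{t'}|\le|t-t'|\,\cR\one_Z$. By \eqref{eq:iso}, it follows that $(\cN|J^\circ_t-J^\circ_{t'}|)(y_i)\le|t-t'|/4$. Now define
\[
D_i(t)=\min_{u\in V_i}H_t(y_i,u,J_t^\circ)-\min_{u\in V_i'}H_t(y_i,u,J_t^\circ).
\]
The direct contribution of the bumps to $D_i(t)$ is exactly $t_i$. Using \eqref{eq:N} in both minima, we get $|D_i(t)-D_i(t')-(t_i-t_i')|\le|t-t'|/2$. Hence
\begin{equation}\label{eq:exp}
|D(t)-D(t')|\ge|t-t'|/2 .
\end{equation}

Suppose that $E$ holds at $t$, and put $\eps'=\eps+3C_0\rho^{\kappa\beta}$. By Lemma~\ref{l:hol}, some control in $V_i'$ has gap at most $\eps'$ throughout the $i$th inner ball. Therefore $\|T^\circ_tJ^*-J^*\|\le\eps'$ and $\|J^\circ_t-J^*\|\le\eps'/(1-\alpha)$. Consequently,
\[
|D_i(t)|\le\eps+\frac{2\alpha\eps'}{1-\alpha}\le\frac{2\eps'}{1-\alpha}.
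\]
By \eqref{eq:exp}, the set of $t$ at which $E$ holds has diameter at most $8\eps'/(1-\alpha)$. Its probability is at most $(C\eps'\rho^{-s})^\ell$. Summing over $(\hat u_i)$ completes the proof.
\end{proof}

Every separated tuple is isolated at one of a bounded number of scales, whatever the dynamics.

\begin{lemma}\label{l:scale}
There is an integer $M$ with the following property. If $\rho\le\frac12$ is dyadic, $\ell\le m$, and the entries of $y\in X^\ell$ are more than $6\rho$ apart, then $y$ is $\rho^{\kappa^j}$-isolated for some $j\in\{0,\dots,M-1\}$.
\end{lemma}

\begin{proof}
Choose $t_0\ge1$ with $\sum_{t>t_0}\alpha^t\le\frac18$, and $M\ge8mt_0L^{t_0}$. The measure $\sum_i\sum_{t=1}^{t_0}L^tK^t(y_i,\cdot)$ has total mass at most $M/8$. The $M$ sets $Z_{\rho^{\kappa^j}}(y)$ are disjoint, so one of them has measure at most $\frac18$. For this set, \eqref{eq:iso} follows by using $\cN\le LK$ for $t\le t_0$ and $\|\cN^t1\|\le\alpha^t$ for $t>t_0$.
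\end{proof}

Call a tuple \emph{$r$-separated} if its entries are at least $r$ apart. The next result needs no assumption on periodic states.

\begin{theorem}\label{t:sparse}
Let Assumptions~\ref{a:con} and \ref{a:reg} hold, and put $\Lambda=2\kappa^M$. For every $r\in(0,\frac1{14}]$:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] $\Pt\big(y\in\Sigma(r^\Lambda,r)\big)\le Cr$ for every $y\in X$;
\item[(b)] for all times $0\le n_1<\dots<n_m=n$, the tuple $Y(x)=(\xi^x_{n_1},\dots,\xi^x_{n_m})$ satisfies
\[
\Et\sup_{x\in X}\Pw\big(Y(x)\in\Sigma(r^\Lambda,r)^m\text{ and }Y(x)\text{ is $r$-separated}\big)\le CL^{dn}r .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Choose a dyadic $\rho\in(r/14,r/7]$, and put $\rho_j=\rho^{\kappa^j}$ for $0\le j<M$. Then $6\rho_j<r$. Since $r^2\le\rho$, we also have $r^\Lambda\le\rho_j^{\kappa\beta}$. By Lemma~\ref{l:iso} and \eqref{eq:mk}, every $\rho_j$-isolated $y\in X^\ell$ satisfies
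\begin{equation}\label{eq:weg}
\Pt\Big(y\in\Sigma\big((1+3C_0)\rho_j^{\kappa\beta},r\big)^\ell\Big)\le C\rho_j^{\ell\kappa\beta/2}.
\end{equation}
Part (a) follows from the case $\ell=1$ and Lemma~\ref{l:scale}.

For (b), let $X_j\subset X$ be an $L^{-n}\rho_j^\kappa$-net with at most $CL^{dn}\rho_j^{-\kappa d}$ points. Let $O_j\subset X^m$ be the open set of tuples at distance less than $2\rho_j^\kappa$ from some $\rho_j$-isolated tuple. Neither set depends on $\theta$. Put $S_j=\Sigma((1+C_0)\rho_j^{\kappa\beta},r)$.

Suppose the event in (b) occurs for some $x$ and some noise sequence. By Lemma~\ref{l:scale}, $Y(x)$ is $\rho_j$-isolated for some $j$. With the noise fixed, $Y$ is $L^n$-Lipschitz, so $|Y(x')-Y(x)|\le\rho_j^\kappa$ for some $x'\in X_j$. By \eqref{eq:move}, $Y(x')\in O_j\cap S_j^m$. The supremum in (b) is therefore at most
\[
\sum_{j<M}\ \sum_{x'\in X_j}\Pw\big(Y(x')\in O_j\cap S_j^m\big).
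\]
For a fixed $y'\in O_j$, apply \eqref{eq:move} and \eqref{eq:weg} to a nearby isolated tuple. This gives $\Pt(y'\in S_j^m)\le C\rho_j^{m\kappa\beta/2}\le C\rho_j^{\kappa(d+1)}$. By Fubini's theorem, the double sum has expectation at most $CL^{dn}\sum_{j<M}\rho_j^\kappa\le CL^{dn}r$.
\end{proof}

We collect what the algorithm needs in one function. For a closed set $S\subset X$, let
\begin{equation}\label{eq:tau}
\tau(S)=\sum_{0=n_1<\dots<n_m}\min\Big\{\alpha^{n_m},\ L^{n_m}\sup_{x\in X}\Pw\big(\xi^x_{n_1},\dots,\xi^x_{n_m}\in S\big)\Big\},
\end{equation}
and define
\[
\omega(\eps)=\inf_{r>0}\big\{r+\tau(\Sigma(\eps,r))\big\}.
\]
The function $\omega$ is nondecreasing and bounded by $\sum_nn^m\alpha^n$.

\begin{corollary}\label{c:omega}
Let Assumptions~\ref{a:con} and \ref{a:reg} hold.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] Under Assumption~\ref{a:per}, $\lim_{\eps\to0}\omega(\eps)=0$ for almost every cost.
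\item[(b)] Under Assumption~\ref{a:qper}, there are a constant $c\in(0,1)$ and a function $\Gamma$ of $\theta$ with $\Et\Gamma<\infty$, such that $\omega(\eps)\le\Gamma\eps^c$ for all $\eps>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Fix rational $r,r'>0$. For $0<r''\le\min\{r,r'\}$, we have $\Sigma(0,r)\subset\Sigma((r'')^\Lambda,r'')$, and an $r'$-separated tuple is $r''$-separated. Apply Theorem~\ref{t:sparse} with $r''\to0$. Outside a countable union of null sets of $\theta$, we obtain two facts, for all rational $r,r'$ and all choices of times. First, $\Sigma(0,r)$ contains no periodic state. Second, for every $x$, the tuple $Y(x)$ has probability zero of lying in $\Sigma(0,r)^m$ and being $r'$-separated.

By the Markov property, a nonperiodic state has probability zero of occurring twice in $Y(x)$. Hence $\Pw(Y(x)\in\Sigma(0,r)^m)=0$ for every $x$. The functions $x\mapsto\Pw(Y(x)\in\Sigma(\eps,r)^m)$ are thus upper semicontinuous and decrease to zero as $\eps\downarrow0$. By Dini's theorem, they do so uniformly. Dominated convergence in \eqref{eq:tau} gives $\tau(\Sigma(\eps,r))\to0$, and $r$ is an arbitrary positive rational.

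(b) Choose $\Lambda_1\ge1$ so large that, for all $r\le\frac1{14}$, the number $\delta=r^{\Lambda_1}$ satisfies
\begin{equation}\label{eq:del}
\delta^\gamma\le r,\qquad \delta^\Lambda+C_0(\delta^\gamma/r)^\beta\le r^\Lambda .
\end{equation}
Let $S=\Sigma(\delta^\Lambda,r)\subset\Sigma(\delta^\Lambda,\delta)$, and fix times with $n_m=n$. By the Markov property,
\[
\Pw(Y(x)\in S^m)\le\Pw\big(Y(x)\in S^m\text{ is $\delta$-separated}\big)+\sum_{i<j}\ \sup_{y\in S}\Pw\big(|\xi^y_{n_j-n_i}-y|\le\delta\big).
\]
The first term is covered by Theorem~\ref{t:sparse}(b). A term of the sum is at most $B^nr$ unless $S$ meets $R_{n_j-n_i,\delta}$. We claim that the latter has $\Pt$-probability at most $CB^nr$. This is trivial if $B^n>1/r$. Otherwise, $R_{n_j-n_i,\delta}$ is a union of at most $B^n$ sets of diameter at most $\delta^\gamma/r$. Fix a point in each. If $S$ meets one of the sets, its point lies in $\Sigma(r^\Lambda,r)$, by \eqref{eq:move} and \eqref{eq:del}. The claim follows from Theorem~\ref{t:sparse}(a).

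Thus $\Et\sup_x\Pw(Y(x)\in S^m)\le C(BL^d)^nr$. Choose $a\in(0,1)$ with $\alpha^{1-a}(BL^{d+1})^a<1$. Bounding a minimum by a weighted geometric mean gives
\[
\Et\tau(S)\le\sum_nn^m\min\{\alpha^n,\ C(BL^{d+1})^nr\}\le Cr^a .
\]
Since $\omega$ is bounded, it follows that $\Et\omega(\eps)\le C\eps^{2c}$ for all $\eps>0$, where $2c=a/(\Lambda\Lambda_1)$. Take $\Gamma=\sup\omega+\sum_{j\ge0}2^{c(j+1)}\omega(2^{-j})$.
\end{proof}

\section{Convergence of $\lambda$-PIR}\label{s:conv}

A single iteration can increase the error, however small the error is. The next lemma shows that, up to a remainder controlled by $\omega$, a block of iterations behaves as if fewer than $m$ of them could do so. Put $b=4/(1-\alpha)$ and $C_N=L(2b)^N$.

\begin{lemma}\label{l:block}
For any $\lambda_j\in[0,1]$ and any greedy policies, $\|e_{k+1}\|\le b\|e_k\|$. Moreover, for every $N\ge1$,
\begin{equation}\label{eq:block}
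\|e_{k+N}\|\le\Big(\Pi_{k,N}+C_N\,\omega\big(2b^N\|e_k\|\big)\Big)\|e_k\|,\qquad
\Pi_{k,N}=\sum_{|I|<m}b^{|I|}\prod_{j\notin I}\alpha_{\lambda_j},
\end{equation}
where $j$ ranges over $\{k,\dots,k+N-1\}$ and $I$ over its subsets.
\end{lemma}

\begin{proof}
Consider iteration $j$, and write $\mu=\mu^j$ and $\Delta_\mu(x)=\Delta(x,\mu(x))$. Let $u^*$ satisfy $\Delta(x,u^*)=0$. Since $\mu$ is greedy,
\begin{equation}\label{eq:greedy}
\Delta_\mu(x)\le\big[H(x,u^*,J_j)-H(x,u^*,J^*)\big]-\big[H(x,\mu(x),J_j)-H(x,\mu(x),J^*)\big].
\end{equation}
Hence $\Delta_\mu\le2\cN|e_j|\le2\|e_j\|$. Also, \eqref{eq:N} gives
\begin{equation}\label{eq:eval}
|T_\mu J-J^*|\le\Delta_\mu+\cN|J-J^*|\qquad\text{for all }J\in\BX.
\end{equation}
By induction, $|T^\ell_\mu J_j-J^*|\le\cN^\ell|e_j|+\cR\Delta_\mu$. Averaging over $\ell$, or letting $\ell\to\infty$ if $\lambda_j=1$, yields
\[
|e_{j+1}|\le\cA_j|e_j|+\cR\Delta_\mu,\qquad \cA_j=(1-\lambda_j)\sum_{\ell\ge1}\lambda_j^{\ell-1}\cN^\ell .
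\]
Here $\|\cA_jh\|\le\alpha_{\lambda_j}\|h\|$, and the first assertion follows.

Fix $r>0$, and let $S=\Sigma(2b^N\|e_k\|,r)$. For $k\le j<k+N$, both $\mu(x)$ and $u^*$ have gap at most $2b^N\|e_k\|$. If $x\notin S$, they are therefore less than $r$ apart, and \eqref{eq:greedy} with Assumption~\ref{a:reg}(d) gives $\Delta_\mu(x)\le Lr\|e_j\|$. Consequently,
\begin{equation}\label{eq:step}
|e_{j+1}|\le\cA_j|e_j|+\cQ|e_j|+Lbr\|e_j\|,\qquad\text{where }\cQ h=2\cR(\one_S\,\cN h).
\end{equation}
The operators $\cA_j$ and $\cQ$ are monotone, positively homogeneous, and subadditive, and $\|\cA_jh+\cQ h\|\le b\|h\|$. Iterate \eqref{eq:step} over the block. The constant terms contribute at most $NLb^Nr\|e_k\|$. What remains is at most $\|e_k\|$ times a sum of $2^N$ compositions applied to the function $1$, in which the $j$th factor is either $\cA_j$ or $\cQ$. Those with fewer than $m$ factors $\cQ$ sum to at most $\Pi_{k,N}$.

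For the others, note that $\cN^\ell\cR h\le\cR h$. Hence $\cA_j\cQ h\le\cQ h$, and also $\cA_j1\le1$. A composition with $i\ge m$ factors $\cQ$ is thus at most $\cQ^i1$. By subadditivity,
\[
\cQ^m1\le2^m\,\cR\Big(\sum_{t_1,\dots,t_{m-1}\ge1}\one_S\,\cN^{t_1}\one_S\cdots\cN^{t_{m-1}}\one_S\Big),
\]
where each operator acts on everything to its right. The two bounds on $\cN$ in Lemma~\ref{l:N} show that each summand is at most the term of \eqref{eq:tau} with $n_{i+1}-n_i=t_i$. Therefore $\|\cQ^m1\|\le b^m\tau(S)$, and these compositions sum to at most $(2b)^N\tau(S)$. Altogether,
\[
\|e_{k+N}\|\le\big(\Pi_{k,N}+C_N(r+\tau(S))\big)\|e_k\| .
\]
Take the infimum over $r$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:con}, \ref{a:reg}, and \ref{a:per} hold. For almost every cost, the following is true for every $J_0\in\BX$, $\lambda\in[0,1]$, and $p\in(0,1)$, and every choice of greedy policies.
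\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] With probability one, the sequence generated by \eqref{eq:alg} converges in norm to $J^*$, and
\[
\limsup_{k\to\infty}\|J_k-J^*\|^{1/k}\le\alpha^p\alpha_\lambda^{1-p}.
\]
\item[(b)] If Assumption~\ref{a:qper} holds and $\lambda=1$, there is $q>1$, independent of $\theta$ and $J_0$, such that with probability one, $\|J_k-J^*\|\le\exp(-q^k)$ for all large $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Take a cost for which the relevant conclusions of Corollary~\ref{c:omega} hold, with $\Gamma<\infty$ in case (b). Fix $N\ge m$ so large that
\begin{equation}\label{eq:Nfix}
\Pi_{k,N}\le(1+Nb)^m\alpha^{N-m}\le\tfrac14,
\end{equation}
and then $\eps_0>0$ with $C_N\omega(2b^N\eps_0)\le\frac14$. By Lemma~\ref{l:block}, $\|e_k\|\le\eps_0$ implies $\|e_{k+N}\|\le\|e_k\|/2$, whatever the draws. The errors in between are at most $b^N\|e_k\|$. So $e_k\to0$ as soon as one error is at most $\eps_0$. By \eqref{eq:bdd}, this happens after any sufficiently long run of VI steps, and such a run occurs with probability one.

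For the rate, fix $a\in(0,\alpha)$ and a block length $n$, and put $a_j=\max\{\alpha_{\lambda_j},a\}$. For large $k$ we have $C_n\omega(2b^n\|e_k\|)\le a^n$, and \eqref{eq:block} gives
\[
\|e_{k+n}\|\le2(1+nb/a)^m\,a_k\cdots a_{k+n-1}\,\|e_k\| .
\]
By the strong law of large numbers,
\[
\limsup_k\|e_k\|^{1/k}\le\big(2(1+nb/a)^m\big)^{1/n}\,\alpha^p\max\{\alpha_\lambda,a\}^{1-p}.
\]
Letting $n\to\infty$ and then $a\to0$ proves (a).

For (b), divide the iterations into consecutive blocks of the length $N$ in \eqref{eq:Nfix}. Eventually no block increases the error. If a block contains no VI step, then $\Pi_{k,N}=0$, so for large $k$,
\[
\|e_{k+N}\|\le C\Gamma\|e_k\|^{1+c}\le\|e_k\|^{1+c/2}.
\]
Such blocks have asymptotic frequency $(1-p)^N$ with probability one. The assertion follows for any $q>1$ smaller than $(1+c/2)^{(1-p)^N/N}$.
\end{proof}

For MDPs the VI steps are not needed, and the result applies to the classical algorithms.

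\begin{corollary}\label{c:mdp}
Let Assumptions~\ref{a:con}, \ref{a:reg}, and \ref{a:per} hold, with $G(x,u,\varphi)=\alpha\int\varphi\,dP_{x,u}$ for probability measures $P_{x,u}$. Then Theorem~\ref{t:main} also holds for $p=0$. Under Assumption~\ref{a:qper}, the number of iterations that PI needs to reach accuracy $\eta$ from a given $J_0$ has $\Pt$-expectation $O(\log\log(1/\eta))$ as $\eta\to0$.
\end{corollary}

\begin{proof}
We recall the monotone argument of \citet{BI96} and \citet{LJM20}. If $TJ\le J$ and $\mu$ is greedy, then $T^\ell_\mu J$ decreases to $J_\mu\ge J^*$. Since $T_\mu$ is affine, $J'=T^{(\lambda)}_\mu J$ satisfies $J^*\le J'\le TJ$ and $TJ'\le T_\mu J'\le J'$. Adding $a=2\|e_0\|/(1-\alpha)$ to $J_0$ ensures $TJ_0\le J_0$. It leaves the greedy policies unchanged and shifts $J_k$ by a constant in $[0,\alpha^ka]$. Hence $\|e_k\|\le b\alpha^k\|e_0\|$. The condition $p>0$ was used in Theorem~\ref{t:main} only to obtain convergence, so the first assertion follows.

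For PI, \eqref{eq:block} with $N=m$ gives $\|e_{k+m}\|\le C\Gamma\|e_k\|^{1+c}$. The error falls below $(2+C\Gamma)^{-2/c}$ within $O(1+\log(1+\Gamma))$ iterations, which has finite expectation. From then on, $\|e_{k+m}\|\le\|e_k\|^{1+c/2}$.
\end{proof}

The rate in Theorem~\ref{t:main}(a) is attained in every such MDP: for $J_0=J^*+1$, the error is exactly $\alpha_{\lambda_0}\cdots\alpha_{\lambda_{k-1}}$. The next example shows that exceptional costs exist, so the finite-policy convergence theorem does not extend to all models with infinite policies.

\begin{exmp}\label{e:div}
Let $p\in(0,1)$ and $\alpha(1+\lambda)^{1-p}>1$; for instance, $\alpha=0.95$, $\lambda=0.9$, $p=0.5$. Choose $c_0\in(0,\alpha)$ and $c_1\in(1,\alpha(1+\lambda))$ such that $c_0^pc_1^{1-p}>1$ and $\log c_0/\log c_1$ is irrational. A state is $x=(z,y)$, where $y\in[0,1]$ and $z=z_1z_2\cdots$ is a binary sequence, viewed as a point of the middle-thirds Cantor set. The dynamics are deterministic and Lipschitz, and there are two controls:
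\begin{gather*}
f(z,y)=\big(z_2z_3\cdots,\ \min\{1,y/c_{z_1}\}\big),\\
H(x,0,J)=\alpha J(f(x)),\qquad H(x,1,J)=\big(c_{z_1}+\alpha(1-z_1\lambda)\big)\frac{y}{c_{z_1}}-\alpha J(f(x)).
\end{gather*}
This is a game in which a player either keeps the move or pays to hand it over. Assumptions~\ref{a:con} and \ref{a:reg} hold, and $J^*=0$. Along a period of $z$, the second coordinate is mapped by $y\mapsto\min\{a',ay\}$ with $a\ne1$, which has at most two fixed points. So Assumption~\ref{a:per} holds too.

Let $z^\circ=1000\cdots$. Take $J_0(z,y)=y$ if $z=z^\circ$, and $J_0(z,y)=0$ otherwise. Write $\lambda_k=i_k\lambda$ with $i_k\in\{0,1\}$, and $\pi_k=c_{i_0}\cdots c_{i_{k-1}}$. With probability one, $\pi_k\to\infty$, so there are infinitely many $n$ with $\pi_n=\max_{k\le n}\pi_k$. For such an $n$, put
\[
y_k=\pi_k/\pi_n,\qquad x_k=(i_{k-1}\cdots i_0z^\circ,\ y_k),\qquad 0\le k\le n .
\]
Then $f(x_{k+1})=x_k$. We claim that $J_k(x_k)=y_k$, and that $J_k$ vanishes at all later states of the orbit of $x_k$.

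This holds for $k=0$. If it holds for $k<n$, then the greedy controls have zero stage cost at $x_k$ and along its orbit. Hence $T^\ell_{\mu^k}J_k$ vanishes at all these states for $\ell\ge1$, and so does $J_{k+1}$. At $x_{k+1}$, control $1$ has value $(c_{i_k}-\alpha\lambda_k)y_k$, which is less than the value $\alpha y_k$ of control $0$. Therefore
\[
J_{k+1}(x_{k+1})=\big(c_{i_k}+\alpha(1-\lambda_k)\big)y_k-(1-\lambda_k)\alpha y_k=y_{k+1},
\]
which proves the claim. Thus, with probability one, $\|J_n-J^*\|\ge1$ infinitely often, for every choice of greedy policies.
\end{exmp}

\begin{remark}
As $p\to0$, the condition in Example~\ref{e:div} is sharp for affine $T_\mu$. In that case $J_{k+1}=T_{\mu^k}\big((1-\lambda_k)J_k+\lambda_kJ_{k+1}\big)$. Let $D_n$ be the diameter of $\{J_k:k\ge n\}$, which is finite by \eqref{eq:bdd}. For $j,k\ge n$,
\[
J_{k+1}\le TJ_k+\alpha\lambda D_n\le T_{\mu^j}J_k+\alpha\lambda D_n\le J_{j+1}+\alpha(1+\lambda)D_n .
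\]
So $D_{n+1}\le\alpha(1+\lambda)D_n$. Since also $\|J_{k+1}-TJ_k\|\le\alpha\lambda D_k$, the iterates converge to $J^*$ for every cost when $\alpha(1+\lambda)<1$.
\end{remark}

The second example shows that the rate statement needs a condition on periodic states, even in a monotone model with $TJ_0\le J_0$.

\begin{exmp}\label{e:slow}
Consider the stopping problem on $X=[-1,1]\times[0,1]$ with $l=2/\alpha$ and
\[
f(z,y)=(z,\min\{1,ly\}),\qquad H(x,0,J)=g(x,0),\qquad H(x,1,J)=g(x,1)+\alpha J(f(x)).
\]
Every state $(z,0)$ is periodic. Let $\phi$ be smooth, with $\phi(y)=y$ on $[0,1/l]$ and $\phi(1)=-4$. Let $g$ be any cost that is sufficiently close to $g_0(x,0)=0$, $g_0(x,1)=z+\phi(y)$, in supremum norm and Lipschitz seminorm. Then
\[
\chi(x)=g(x,1)+\alpha g(f(x),0)-g(x,0)
\]
is close to $z+\phi(y)$ in the same sense. By the intermediate value theorem, there is $z^*$ near zero with $\chi(z^*,0)=0$. It follows that $0<\chi(z^*,y)\le2y$ for $0<y\le1/l$, and that $\chi(z^*,1)\le-3$.

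Put $x_n=(z^*,l^{-n})$ and $J_0=g(\cdot,0)$. By induction on $k$, we have $J_k(x_n)=g(x_n,0)$ for $n\ge k$, because stopping is the only greedy control at $x_n$ for $n\ge k+1$. Continuing $k+1$ times from $x_k$ and then stopping shows that
\[
J^*(x_k)-g(x_k,0)\le\sum_{t=0}^k\alpha^t\chi(x_{k-t})\le2l^{-k}(2^k-1)-3\alpha^k\le-\alpha^k .
\]
Hence $\|J_k-J^*\|\ge\alpha^k$ for all $k$, for every sequence $\{\lambda_k\}$ and an open set of costs.
\end{exmp}

\section{Application to ADP}\label{s:adp}

We first give classes of systems that satisfy the assumptions on returns. We then show that the fast convergence persists when the algorithm is run on a grid.

\subsection{Conditions on the dynamics}\label{s:dyn}

A finite $W$ corresponds to finitely many controls and disturbance values, which includes deterministic games. Part (b) below is an elementary relative of the Kupka--Smale theorem.

\begin{lemma}\label{l:dyn}
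Let Assumption~\ref{a:reg}(a) hold. Assumption~\ref{a:per} holds in the following cases.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(a)] For every $x$, the law of $f(x,w)$ has no atoms.
\item[(b)] Almost surely, if $W$ is finite and $f$ is obtained as follows. Start from Lipschitz dynamics with values in the interior of $X$, and add to each coordinate of each $f(\cdot,w)$ an independent series on $\R^d$ of the form in \eqref{eq:rand}, with $\sigma$ so small that all values stay in $X$.
\end{itemize}
Assumption~\ref{a:qper} holds in the following cases.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(c)] For some $B\ge1$ and $\gamma\in(0,1]$, $\nu\{w:|f(x,w)-y|\le\delta\}\le B\delta^\gamma$ for all $x,y,\delta$.
\item[(d)] $W$ is finite and the maps $f(\cdot,w)$ are contractions in a common norm.
\item[(e)] $W$ is finite, each $f(\cdot,w)$ has finitely many affine pieces, their matrices are rational, and no nonempty product of these matrices has eigenvalue $1$.
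\end{itemize}
\end{lemma}

\begin{proof}
In cases (a) and (c), conditioning on $\xi^x_{n-1}$ shows that the sets in question are empty.

(b) Let $x$ be periodic. There is a word $w_0\cdots w_{n-1}$ whose trajectory satisfies $x_0=x_n=x$ and $x_i\ne x$ for $0<i<n$. Some bump equals $1$ at $x$ and vanishes at $x_1,\dots,x_{n-1}$. There are countably many pairs of a word and a bump, so fix one. Condition on all coefficients except the vector $t\in\R^d$ that multiplies this bump in $f(\cdot,w_0)$. Let $f^0$ be the dynamics with $t=0$, and let $\Phi$ be its composition along $w_1,\dots,w_{n-1}$. Then $x=\Phi(x_1)$ and $x_1=f^0(x,w_0)+t$. So $x_1$ is a preimage of $t$ under the Lipschitz map $y\mapsto y-f^0(\Phi(y),w_0)$ on $X$. By the area formula \citep[Section 3.3]{EG92}, almost every point has finitely many preimages under a Lipschitz map from a compact subset of $\R^d$ to $\R^d$.

(d) For each of the $|W|^n$ compositions $\Phi$ of length $n$, the set $\{x:|\Phi(x)-x|\le\delta\}$ has diameter at most $C\delta$.

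(e) At each point, a composition of length $n$ agrees with one of at most $C^n$ affine maps $x\mapsto Ax+v$. If $D$ is a common denominator of the given matrices, then $|\det(I-A)|\ge D^{-nd}$. By Cramer's rule, $(I-A)^{-1}$ has norm at most $C^n$. Hence $\{x:|Ax+v-x|\le\delta\}$ has diameter at most $2C^n\delta$.
\end{proof}

Condition (c) asks for very little noise. For example, it holds for the systems in Section~\ref{s:mod}(i) if a single coordinate of the state receives an independent additive disturbance with bounded density. It holds for those in Section~\ref{s:mod}(ii) if $|f(x,w)-f(x,w')|\ge|w-w'|/C$. The same applies to the corresponding games.

\subsection{Grid implementation}

Let $\tilde f:X\times W\to X$ be Borel with $|\tilde f-f|\le h$. The main example is rounding $f$ to a finite grid of mesh $h$, in which case the iterates at the grid points are those of a finite-state problem. We run \eqref{eq:alg} with $\tilde f$ in place of $f$ in \eqref{eq:H}, and mark the objects built from $\tilde f$ with a tilde. The functions $J^*$ and $\Delta$, and the sets $\Sigma$, remain those of the original model. By Lemma~\ref{l:hol},
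\begin{equation}\label{eq:cons}
|\tilde H(x,u,J^*)-H(x,u,J^*)|\le\delta,\qquad\delta=C_0h^\beta .
\end{equation}
The fixed point of $\tilde T$ is therefore within $O(h^\beta)$ of $J^*$. The contraction bound for VI gives $O(\log(1/h))$ iterations to reach this accuracy.

\begin{theorem}\label{t:grid}
Let Assumptions~\ref{a:con}, \ref{a:reg}, and \ref{a:qper} hold, and let $\lambda=1$ and $p\in(0,1)$. For almost every cost and every $J_0\in\BX$, there are $h_0>0$ and $C'<\infty$ with the following property. For every $h\in(0,h_0]$ and every $\tilde f$ as above, there is a random index $k_h$ such that
\[
\|J_k-J^*\|\le C'h^\beta\quad\text{for all }k\ge k_h,\qquad \mathbb{E}\,k_h\le C'\log\log(1/h),
\]
where the expectation is over the draws in \eqref{eq:alg}.
\end{theorem}

\begin{proof}
Lemma~\ref{l:N} does not use Assumption~\ref{a:reg}(a), so it applies to $\tilde H$ and $\tilde\cN$. By \eqref{eq:cons}, inequalities \eqref{eq:greedy} and \eqref{eq:eval} hold for the approximate model with $2\delta$ and $\delta$, respectively, added on the right. Put $E_k=\|e_k\|+\delta$. Then $\Delta_{\mu^k}\le2E_k$ and $E_{k+1}\le bE_k$. With $S=\Sigma(2b^NE_k,r)$, inequality \eqref{eq:step} holds with $b\delta$ added. The rest of the proof of Lemma~\ref{l:block} is unchanged, and since $Nb^N+1\le C_N$, it gives
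\begin{equation}\label{eq:gblock}
E_{k+N}\le\big(\Pi_{k,N}+C_N\tilde\omega(2b^NE_k)\big)E_k+C_N\delta .
\end{equation}

Next we bound $\tilde\omega$. With common noise, $|\tilde\xi^x_n-\xi^x_n|\le L^nh$. For $\delta\le\eps\le1$, \eqref{eq:move} shows that $\tilde\xi^x_n\in\Sigma(\eps,r)$ implies $\xi^x_n\in\Sigma(2L^n\eps,r)$. So the terms of $\tilde\tau(\Sigma(\eps,r))$ with $2L^{n_m}\le\eps^{-1/2}$ are at most the corresponding terms of $\tau(\Sigma(\sqrt\eps,r))$. The other terms are at most $\alpha^{n_m}$, and their sum is at most $C\eps^{c'}$ for some $c'>0$. By Corollary~\ref{c:omega}(b),
\[
\tilde\omega(\eps)\le\Gamma\eps^{c/2}+C\eps^{c'},\qquad\delta\le\eps\le1 .
\]

Fix $N$ as in \eqref{eq:Nfix}. There are $a>0$ and $\eps_0\in(0,1/(2b^N)]$, independent of $h$ and $\tilde f$, such that $C_N\tilde\omega(2b^NE)\le E^a/4$ for $\delta\le E\le\eps_0$. Choose $h_0\le1/16$ so that $2C_N\delta\le\eps_0$ for $h\le h_0$. If $E_k\le\eps_0$, then \eqref{eq:gblock} gives $E_{k+N}\le\max\{E_k,2C_N\delta\}$. If in addition the block contains no VI step, it gives
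\[
E_{k+N}\le\max\{E_k^{1+a},\,2C_N\delta\}.
\]

A VI step satisfies $\|e_{k+1}\|\le\alpha\|e_k\|+\delta$, and \eqref{eq:bdd} still holds. A run of VI steps whose length does not depend on $h$ therefore ensures $E_k\le\eps_0$. The expected time until the first such run ends does not depend on $h$ either. After it, successive blocks are free of VI steps independently with probability $(1-p)^N$. It takes $O(\log\log(1/h))$ such blocks to reach $E_k\le2C_N\delta$. From then on, $E_k\le2b^NC_N\delta$ at every iteration.
\end{proof}

\section{Conclusions}\label{s:end}

The finite-policy theory of $\lambda$-PIR does not extend to every contractive model with infinite policies, but it does extend to almost every cost in Lipschitz models with countably many periodic states. In these models, randomization gives convergence without monotonicity, commutativity, or a condition on the initial function, and the finite-policy rate is retained. With a quantitative condition on near returns and exact evaluation, convergence is doubly exponential. The exponent we obtain is very small, and, as with finitely many policies, the wait for a long run of VI steps can be very long. Useful explicit constants, and the case of noise-free systems with a continuum of controls, remain open.

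\begin{thebibliography}{99}\small

\bibitem[Aliprantis and Border(2006)]{AB06}
C.~D. Aliprantis and K.~C. Border. \emph{Infinite Dimensional Analysis}. Springer, 3rd edition, 2006.

\bibitem[Badger et al.(2026)]{BHP26}
K.~Badger, J.~Huang, and M.~Petrik. Convergence of fast policy iteration in Markov games and robust MDPs. In \emph{AAAI Conference on Artificial Intelligence}, 2026. arXiv:2508.06661.

\bibitem[Belhenniche and Chertovskih(2024)]{BC24}
A.~Belhenniche and R.~Chertovskih. Fixed point theory analysis of a lambda policy iteration with randomization for the \'Ciri\'c contraction operator. arXiv:2405.07824, 2024.

\bibitem[Bernard and Contreras(2008)]{BC08}
P.~Bernard and G.~Contreras. A generic property of families of Lagrangian systems. \emph{Annals of Mathematics}, 167:1099--1108, 2008.

\bibitem[Bertsekas(2018)]{Ber18}
D.~P. Bertsekas. \emph{Abstract Dynamic Programming}. Athena Scientific, 2nd edition, 2018.

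\bibitem[Bertsekas and Ioffe(1996)]{BI96}
D.~P. Bertsekas and S.~Ioffe. Temporal differences-based policy iteration and applications in neuro-dynamic programming. Report LIDS-P-2349, MIT, 1996.

\bibitem[Bokanowski et al.(2009)]{BMZ09}
O.~Bokanowski, S.~Maroso, and H.~Zidani. Some convergence results for Howard's algorithm. \emph{SIAM Journal on Numerical Analysis}, 47:3001--3026, 2009.

\bibitem[Condon(1993)]{Con93}
A.~Condon. On algorithms for simple stochastic games. In \emph{Advances in Computational Complexity Theory}, DIMACS Series 13. AMS, 1993.

\bibitem[Evans and Gariepy(1992)]{EG92}
L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem[Farahmand(2011)]{Far11}
A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Gargiani et al.(2022)]{GZLSL22}
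M.~Gargiani, A.~Zanelli, D.~Liao-McPherson, T.~Summers, and J.~Lygeros. Dynamic programming through the lens of semismooth Newton-type methods. arXiv:2203.08678, 2022.

\bibitem[Hinterm\"uller et al.(2002)]{HIK02}
M.~Hinterm\"uller, K.~Ito, and K.~Kunisch. The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM Journal on Optimization}, 13:865--888, 2002.

\bibitem[Hunt et al.(1992)]{HSY92}
B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the American Mathematical Society}, 27:217--238, 1992.

\bibitem[Li et al.(2020)]{LJM20}
Y.~Li, K.~H. Johansson, and J.~M\aa rtensson. Lambda-policy iteration with randomization for contractive models with infinite policies: well-posedness and convergence. In \emph{Learning for Dynamics and Control}, 2020. Extended version: arXiv:1912.08504.

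\bibitem[Mulmuley et al.(1987)]{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 7:105--113, 1987.

\bibitem[Puterman and Brumelle(1979)]{PB79}
M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Mathematics of Operations Research}, 4:60--69, 1979.

\bibitem[Rockafellar and Uryasev(2000)]{RU00}
R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2:21--41, 2000.

\bibitem[Santos and Rust(2004)]{SR04}
M.~S. Santos and J.~Rust. Convergence properties of policy iteration. \emph{SIAM Journal on Control and Optimization}, 42:2094--2115, 2004.

\bibitem[Smears and S\"uli(2014)]{SS14}
I.~Smears and E.~S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. \emph{SIAM Journal on Numerical Analysis}, 52:993--1016, 2014.

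\bibitem[van der Wal(1978)]{vdW78}
J.~van der Wal. Discounted Markov games: generalized policy iteration method. \emph{Journal of Optimization Theory and Applications}, 25:125--138, 1978.

\bibitem[Winnicki and Srikant(2023)]{WS23}
A.~Winnicki and R.~Srikant. A new policy iteration algorithm for reinforcement learning in zero-sum Markov games. arXiv:2303.09716, 2023.

\end{thebibliography}

\end{document}
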